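\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\KLbar}{\overline{KL}}
\newcommand{\Dbar}{\overline{\mathcal{D}}_{\alpha}}
\newcommand{\Vbar}{\overline{\mathcal{V}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MI}{\mathcal{I}(\theta,\mathcal{S})}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\vb}{\tilde{\rho}_{n,\alpha}}

\begin{document}
\title{A Direct Proof of the Mutual Information Bound\\ for Statistical Estimators}
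\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khribch and Alquier bound the R\'enyi risk of any randomized estimator by its expected log-likelihood ratio and its mutual information with the sample. They first establish a PAC-Bayes inequality, and then minimize it over the prior.

We prove their theorem by integrating one scalar inequality, $u\log v\le u\log u+v-u$. No prior, variational formula or decomposition of the relative entropy is needed, and the generality and the constants are unchanged. The proof compares the law of the parameter and the sample with that of an experiment in which the parameter is drawn first. It thereby identifies the gap in the bound and the cases of equality. We also recover their convergence rates, in expectation and with large probability, from a single almost sure inequality.
\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

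\subsection{Mutual Information Bounds in Statistics}

An estimator that fits the data well, while retaining little information about them, should be close to the truth. In machine learning, this principle takes the form of the mutual information (MI) bounds of \citet{catoni}, \citet{russo} and \citet{xu}. The main theorem of \citet{ka} is a version for density estimation. It applies to any randomized estimator and to independent observations, whether or not the model contains their distribution.

Its proof has two stages. The first is a PAC-Bayes bound with an arbitrary prior $\pi$, in the line of \citet{zhang}, \citet{bpy} and \citet{ar}. An exponential moment is integrated against $\pi$, the Donsker-Varadhan formula is applied at each sample, and Jensen's inequality is applied over the samples. The second stage, which follows \citet{catoni}, eliminates $\pi$ by means of the decomposition
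\begin{equation}
\label{eq:golden}
\E_{\cS}[KL(\hat\rho\|\pi)]=\MI+KL(\E_{\cS}[\hat\rho]\,\|\,\pi).
\end{equation}
\citet{banerjee} take the same two steps for general losses. We know of no other written proof of the theorem.

\subsection{Joint Laws and Geometric Mixtures}

We borrow two ideas. The first is to work with the joint law of the parameter and the sample. For sub-Gaussian losses, \citet{xu}, after \citet{russo}, apply the Donsker-Varadhan formula to this law, and \citet{hd} combine a change of measure with Jensen's inequality. These are the arguments closest to ours, and we compare them with it in Section~\ref{sec:discussion}.

The second is that a R\'enyi divergence gives the normalizing constant of a geometric mixture of two densities. This is the source of its variational characterization, see \citet{shayevitz} and \citet[Theorem 30]{veh}. The general observation that the gap in a change of measure inequality is a relative entropy to a tilted law is also known. It appears in \citet[Proposition 2.1]{zhang}, and exact identities of this type are developed by \citet{perlaza} and \citet{balsubramani}.

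\subsection{Our Contributions}

We give a self-contained proof of the MI bound in two displays (Subsection~\ref{subsec:proof-mi}). Suppose that we draw $\theta$ from its marginal law, and then each observation from the geometric mixture of the model at $\theta$ and the truth. The quantity to be bounded is the expected logarithm of the density of this reversed experiment with respect to the product of the marginals. The mutual information is the expected logarithm of the density of the actual experiment with respect to the same measure. The theorem then only says that the correct density has the larger expected logarithm.

The same comparison shows when the bound is an equality. Finally, we shorten the derivation of the rates in \citet[Theorems 2 and 3]{ka}, where one lemma replaces their four intermediate Theorems 6 to 9. The statements of Theorems~\ref{thm:main}, \ref{thm:rate} and~\ref{thm:prob} below are theirs, and carry the same numbers. We refer throughout to the version of their paper that allows misspecified models and non-identically distributed observations.

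Section~\ref{sec:prelim} states the MI bound, and Section~\ref{sec:main} the rates. Section~\ref{sec:appli} describes the cases of equality. The proofs are in Section~\ref{sec:proof}. A reader interested in the MI bound alone can go from Section~\ref{sec:prelim} straight to Subsection~\ref{subsec:proof-mi}.

\section{Notations and Preliminaries}
\label{sec:prelim}

The sample $\cS=(X_1,\dots,X_n)$ has independent coordinates. The law $P_i^\circ$ of $X_i$ has a density $p_i^\circ$ with respect to a $\sigma$-finite measure $\mu_i$. The model for $X_i$ consists of laws $P_{i,\theta}$, $\theta\in\Theta$, whose $\mu_i$-densities $p_{i,\theta}(x)$ are jointly measurable in $(\theta,x)$. It need not contain $P_i^\circ$, and the densities may vanish. We put
\[
A_i(\theta)=\int p_{i,\theta}^{\alpha}\,(p_i^\circ)^{1-\alpha}\dd\mu_i\in[0,1],\qquad \alpha\in(0,1).
\]
The negative log-likelihood ratio and the average R\'enyi divergence are
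\begin{equation}
\label{eq:defs}
r_n(\theta)=\sum_{i=1}^n\log\frac{p_i^\circ(X_i)}{p_{i,\theta}(X_i)},
\qquad
\Dbar(\theta)=\frac{1}{n(1-\alpha)}\sum_{i=1}^n\log\frac{1}{A_i(\theta)}.
\end{equation}
Almost surely $p_i^\circ(X_i)>0$ for every $i$, so that $r_n$ takes its values in $(-\infty,+\infty]$. As usual, $KL(P\|Q)=\int\log({\rm d}P/{\rm d}Q)\dd P$ if $P\ll Q$, and $KL(P\|Q)=+\infty$ otherwise.

A generalized posterior $\hat\rho$ is any Markov kernel from the sample space to $\Theta$. Given $\cS$, we draw $\theta$ from $\hat\rho$. Let $\mathsf{P}$ be the law of $(\theta,\cS)$ and $\mathsf{M}$ the product of its two marginals. The mutual information is $\MI=KL(\mathsf{P}\|\mathsf{M})$.

\begin{thm}[Khribch and Alquier]
\label{thm:main}
For every generalized posterior $\hat\rho$ and every $\alpha\in(0,1)$,
\begin{equation}
\label{eq:main}
\E_{\cS}\left[\E_{\theta\sim\hat\rho}[\Dbar(\theta)]-\frac{\alpha}{n(1-\alpha)}\E_{\theta\sim\hat\rho}[r_n(\theta)]\right]\le\frac{\MI}{n(1-\alpha)}.
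\end{equation}
\end{thm}

The inequality is asserted whenever its left-hand side has a meaning. Remark~\ref{rem:infinite} gives a form that also covers the case $\infty-\infty$.

\section{Main Results on Convergence Rates}
\label{sec:main}

From now on, $\rho[\varphi]$ abbreviates $\E_{\theta\sim\rho}[\varphi(\theta)]$. Given a prior $\pi$, the fractional posterior is $\pi_{n,\alpha}\propto e^{-\alpha r_n}\pi$. Its variational approximation $\vb$ is a measurable minimizer, over a family $\mathcal{F}$ of probability measures on $\Theta$, of
\begin{equation}
\label{eq:J}
J(\rho)=\rho\Bigl[\alpha r_n+\log\frac{{\rm d}\rho}{{\rm d}\pi}\Bigr]=KL(\rho\|\pi_{n,\alpha})-\log\pi[e^{-\alpha r_n}],
\end{equation}
with $J(\rho)=+\infty$ unless $\rho\ll\pi$. This is the usual objective $\alpha\rho[r_n]+KL(\rho\|\pi)$, written as one integral. The second expression shows that $\vb=\pi_{n,\alpha}$ when $\mathcal{F}$ is unrestricted. We write
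\[
\KLbar(\theta)=\frac1n\sum_{i=1}^nKL(P_i^\circ\|P_{i,\theta}),
\qquad
\Vbar(\theta)=\frac1n\sum_{i=1}^n\E_{\cS}\Bigl[\log^2\frac{p_i^\circ(X_i)}{p_{i,\theta}(X_i)}\Bigr].
\]
For $\beta>0$, the localized prior of \citet{catoni} is $\pi_{-\beta}=e^{-\beta\KLbar}\pi/Z_\beta$, where $Z_\beta=\pi[e^{-\beta\KLbar}]$. Its use presupposes that $Z_\beta>0$. Given constants $d_\pi>0$ and $\kappa_\pi\in(0,1]$, let
\[
\varepsilon_\beta=\inf_{\theta\in\Theta}\KLbar(\theta)+\frac{d_\pi}{\beta^{\kappa_\pi}}.
\]
In this notation, the four assumptions of \citet{ka} read as follows.

\begin{asm}
\label{asm:1}
For some $c(\alpha)>0$, we have $\KLbar\le c(\alpha)\Dbar$ on $\Theta$.
\end{asm}

\begin{asm}
\label{asm:2}
For every $\beta\ge1$, we have $\pi_{-\beta}[\KLbar]\le\varepsilon_\beta$.
\end{asm}

\begin{asm}
\label{asm:3}
Assumption~\ref{asm:2} holds, $\KLbar$ has a minimizer $\theta^\star$, and, for some $d'_\pi>0$ and every $\beta\ge1$, we have $\pi_{-\beta}[\Vbar]\le v_\beta:=\Vbar(\theta^\star)+d'_\pi/\beta^{\kappa_\pi}$.
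\end{asm}

\begin{asm}
\label{asm:4}
For every $\beta\in[1,\alpha n]$, some $\rho\in\mathcal{F}$ satisfies $\rho[\KLbar]+KL(\rho\|\pi_{-\beta})/n\le\varepsilon_\beta$.
\end{asm}

The bounds involve the two constants
\[
a=\frac{n(1-\alpha)}{c(\alpha)},\qquad C=\frac{2n}{a}=\frac{2c(\alpha)}{1-\alpha}.
\]
Note that $\varepsilon_{a/2}=\inf\KLbar+C^{\kappa_\pi}d_\pi/n^{\kappa_\pi}$.

\begin{thm}[Khribch and Alquier]
\label{thm:rate}
Let Assumption~\ref{asm:1} hold, and let $1\le\beta<a$ and $\beta\le\alpha n$. Under Assumption~\ref{asm:2} and under Assumption~\ref{asm:4} respectively,
\[
\E_{\cS}\,\pi_{n,\alpha}[\KLbar]\le\frac{\alpha n-\beta}{a-\beta}\,\varepsilon_\beta
\qquad\text{and}\qquad
\E_{\cS}\,\vb[\KLbar]\le\frac{n}{a-\beta}\,\varepsilon_\beta .
\]
If $a\ge2$ and $0<\KLbar(\tilde\theta)<\infty$ for some $\tilde\theta$, then one may take $\beta=a/2$, and the right-hand sides are at most $\alpha C\varepsilon_{a/2}$ and $C\varepsilon_{a/2}$.
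\end{thm}

\begin{thm}[Khribch and Alquier]
\label{thm:prob}
Let Assumptions~\ref{asm:1} and~\ref{asm:3} hold, let $a\ge2$ and let $\delta,\delta'\in(0,1)$. With probability at least $1-\delta-\delta'$,
\[
\pi_{n,\alpha}[\KLbar]\le C\left(\alpha\,\varepsilon_{a/2}+\alpha\sqrt{\frac{v_{a/2}}{n\delta'}}+\frac{\log(1/\delta)}{n}\right).
\]
\end{thm}

\section{Applications: The Cases of Equality}
\label{sec:appli}

Suppose that $\Dbar(\theta)<\infty$ almost surely. Let $\mathsf{Q}$ be the law of the reversed experiment: $\theta$ has the same marginal as under $\mathsf{P}$ and, given $\theta$, the $X_i$ are independent with densities $p_{i,\theta}^\alpha(p_i^\circ)^{1-\alpha}/A_i(\theta)$.

\begin{prop}
\label{prop:gap}
If $\MI<\infty$ and $\Dbar(\theta)<\infty$ almost surely, then
\[
\MI-\E_{\mathsf{P}}\bigl[n(1-\alpha)\Dbar(\theta)-\alpha r_n(\theta)\bigr]=KL(\mathsf{P}\|\mathsf{Q}).
\]
In particular, \eqref{eq:main} is an equality if and only if $\mathsf{P}=\mathsf{Q}$.
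\end{prop}

Equality can occur with a positive mutual information, for every $n$ and every $\alpha$.

\begin{example}[Binary Observations]
Let the $X_i$ be uniform on $\{-1,1\}$, let $\Theta=\{-1,1\}^n$ and $p_{i,\theta}(x)=e^{\theta_ix}/(2\cosh1)$. Take for $\hat\rho$ the fractional posterior with the uniform prior. Then $\mathsf{P}$ and $\mathsf{Q}$ both give the mass $\prod_ie^{\alpha\theta_ix_i}/(4\cosh\alpha)$ to the point $(\theta,x)$, and $\theta$ and $\cS$ are dependent under this law. The constant on the right of~\eqref{eq:main} therefore cannot be lowered.
\end{example}

The situation is different for identically distributed observations.

\begin{cor}
\label{cor:iid}
In the setting of Proposition~\ref{prop:gap}, suppose that $n\ge2$ and that $P_i^\circ$ and $P_{i,\theta}$ do not depend on $i$. If $\MI>0$, then \eqref{eq:main} is strict.
\end{cor}

\section{Mutual Information, Localization and Proofs}
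\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof-mi}

We use the inequality $u\log v\le u\log u+v-u$ for $u,v\ge0$, with $0\log0=0$. It is obvious for $u=0$, and otherwise it is $\log t\le t-1$ at $t=v/u$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\MI<\infty$. Then $f={\rm d}\mathsf{P}/{\rm d}\mathsf{M}$ exists, and $\MI=\int f\log f\dd\mathsf{M}$. Put
\begin{equation}
\label{eq:g}
g(\theta,\cS)=\prod_{i=1}^n\frac{1}{A_i(\theta)}\left(\frac{p_{i,\theta}(X_i)}{p_i^\circ(X_i)}\right)^{\alpha}
=e^{\,n(1-\alpha)\Dbar(\theta)-\alpha r_n(\theta)},
\end{equation}
and $g=0$ if some $A_i(\theta)$ is zero. At a fixed $\theta$, either $g=0$ or $g$ is a product of independent factors of mean one. Hence $\int g\dd\mathsf{M}\le1=\int f\dd\mathsf{M}$, and
\begin{equation}
\label{eq:proof}
\E_{\mathsf{P}}[\log g]=\int f\log g\dd\mathsf{M}\ \le\ \int(f\log f+g-f)\dd\mathsf{M}\ \le\ \MI .
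\end{equation}
Dividing by $n(1-\alpha)$ gives~\eqref{eq:main}.
\end{proof}

\begin{rem}[Infinite values]
\label{rem:infinite}
No integrability assumption is hidden in this proof. The second integrand in~\eqref{eq:proof} is integrable and dominates the first. Thus the positive part of $\log g$ is $\mathsf{P}$-integrable, and $\E_{\mathsf{P}}[\log g]$ exists and equals the iterated expectation.

If $\Dbar(\theta)=\infty$, then some $A_i(\theta)$ is zero, so that $r_n(\theta)=\infty$ for almost every sample. This implication holds $\mathsf{M}$-almost surely, hence $\mathsf{P}$-almost surely. The convention made after~\eqref{eq:g} therefore matters only when the bracket in~\eqref{eq:main} is undefined. In all cases, $\alpha r_n=n(1-\alpha)\Dbar-\log g$ almost surely, and both summands have an integrable negative part. As soon as $\MI<\infty$, \eqref{eq:proof} thus gives
\[
n(1-\alpha)\,\E_{\mathsf{P}}[\Dbar(\theta)]\le\alpha\,\E_{\mathsf{P}}[r_n(\theta)]+\MI,
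\]
where both sides are well defined in $[0,+\infty]$.
\end{rem}

\subsection{Localization and Proofs of Theorems~\ref{thm:rate} and~\ref{thm:prob}}

The localized prior and the competitors below are those of \citet{ka}, and the use of an exponential moment to obtain both kinds of bounds is as in \citet{zhang}. The saving comes from doing the whole comparison at a fixed sample, with $\KLbar$ in the exponent from the start.

\begin{lem}
\label{lem:as}
Let Assumption~\ref{asm:1} hold and let $0<\beta<a$. Let $\rho\in\mathcal{F}$ be nonrandom, with $\rho[\KLbar]$ and $KL(\rho\|\pi_{-\beta})$ finite. Put
\[
B=(\alpha n-\beta)\rho[\KLbar]+KL(\rho\|\pi_{-\beta}),\qquad
U=\rho[r_n-n\KLbar],\qquad
W=\pi_{-\beta}\bigl[e^{a\KLbar-\alpha r_n}\bigr].
\]
Then $\E_{\cS}[U]=0$, $\E_{\cS}[W]\le1$ and, almost surely,
\begin{equation}
\label{eq:as}
(a-\beta)\,\vb[\KLbar]\le B+\alpha U+\log W .
\end{equation}
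\end{lem}

\begin{proof}
At a fixed $\theta$, the variable $r_n(\theta)$ has mean $n\KLbar(\theta)$, and its negative part has mean at most $\E_{\cS}[e^{-r_n(\theta)}]\le1$. Moreover, by Assumption~\ref{asm:1},
\begin{equation}
\label{eq:moment}
\E_{\cS}[e^{-\alpha r_n(\theta)}]=\prod_{i=1}^nA_i(\theta)=e^{-n(1-\alpha)\Dbar(\theta)}\le e^{-a\KLbar(\theta)}.
\end{equation}
Fubini's theorem gives the claims on $U$ and $W$. Since $\log({\rm d}\pi_{-\beta}/{\rm d}\pi)=-\beta\KLbar-\log Z_\beta$, we have, almost surely,
\begin{equation}
\label{eq:competitor}
J(\vb)\le J(\rho)=B+\alpha U-\log Z_\beta<\infty .
\end{equation}
In particular, $w={\rm d}\vb/{\rm d}\pi$ exists and $\vb$ is carried by $\{r_n<\infty\}$. By~\eqref{eq:moment}, almost surely $r_n=\infty$ at $\pi$-almost every point of $\{\KLbar=\infty\}$, so $\vb$ gives this set no mass. Restricting the integral to $\{w>0\}$ and applying Jensen's inequality, we get
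\begin{align*}
Z_\beta W=\int_{\{\KLbar<\infty\}}e^{(a-\beta)\KLbar-\alpha r_n}\dd\pi
&\ge\vb\bigl[e^{(a-\beta)\KLbar-\alpha r_n-\log w}\bigr]\\
&\ge\exp\bigl((a-\beta)\vb[\KLbar]-J(\vb)\bigr).
\end{align*}
Taking logarithms and inserting~\eqref{eq:competitor} proves~\eqref{eq:as}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
As $\log W\le W-1$, taking expectations in~\eqref{eq:as} gives $\E_{\cS}\,\vb[\KLbar]\le B/(a-\beta)$. For the fractional posterior, $\mathcal{F}$ is unrestricted, and $\rho=\pi_{-\beta}$ gives $B\le(\alpha n-\beta)\varepsilon_\beta$. For the variational approximation, the $\rho$ of Assumption~\ref{asm:4} gives $B\le n\varepsilon_\beta$.

For the last statement, Assumption~\ref{asm:1} and Theorem~\ref{thm:main}, applied to the Dirac mass at $\tilde\theta$, yield
\[
a\KLbar(\tilde\theta)\le n(1-\alpha)\Dbar(\tilde\theta)\le\alpha n\KLbar(\tilde\theta).
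\]
Hence $a\le\alpha n$, and $\beta=a/2$ is allowed. At this value, $n/(a-\beta)=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Apply Lemma~\ref{lem:as} with $\mathcal{F}$ unrestricted, $\beta=a/2$ and $\rho=\pi_{-\beta}$, so that $B\le\alpha n\varepsilon_\beta$. By Jensen's inequality and independence,
\[
\E_{\cS}[U^2]\le\rho[\mathrm{Var}_{\cS}(r_n)]\le n\rho[\Vbar]\le nv_\beta .
\]
Chebyshev's inequality gives $U\le\sqrt{nv_\beta/\delta'}$ with probability at least $1-\delta'$. Markov's inequality gives $W\le1/\delta$ with probability at least $1-\delta$. We insert these bounds in~\eqref{eq:as} and divide by $a-\beta=n/C$.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The function $g$ of~\eqref{eq:g} is ${\rm d}\mathsf{Q}/{\rm d}\mathsf{M}$, and the left-hand side of the identity is $\E_{\mathsf{P}}[\log(f/g)]$. If $\mathsf{P}(g=0)>0$, both sides are infinite. Otherwise $\mathsf{P}\ll\mathsf{Q}$ with density $f/g$, and the identity is the definition of $KL(\mathsf{P}\|\mathsf{Q})$.
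\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Suppose that $\mathsf{P}=\mathsf{Q}$. For a measurable set $E$, let $t(\theta)=\mathsf{Q}(X_i\in E\mid\theta)$, which does not depend on $i$. Computing the probabilities of $\{X_1\in E\}$ and $\{X_1\in E,X_2\in E\}$ under both laws, we find $\E[t]=P_1^\circ(E)$ and $\E[t^2]=P_1^\circ(E)^2$. Thus $t=P_1^\circ(E)$ almost surely. It follows that $\mathsf{Q}$ and $\mathsf{M}$ agree on measurable rectangles. Hence $\mathsf{P}=\mathsf{M}$ and $\MI=0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Arguments}

Of the proof of \citet{ka}, we keep only the first computation, namely that~\eqref{eq:g} has mean one. Their auxiliary prior, the Donsker-Varadhan formula with its supremum over posteriors, the subsequent use of Jensen's inequality, the decomposition~\eqref{eq:golden} and the optimization over the prior are all replaced by~\eqref{eq:proof}.

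The arguments of \citet{xu} and \citet{hd} concern generalization errors, but either can be adapted to Theorem~\ref{thm:main}. The first quotes the Donsker-Varadhan formula for real-valued functions, whereas $\log g$ may equal $-\infty$. The second passes through an exponential inequality for the information density, stated for mutually absolutely continuous $\mathsf{P}$ and $\mathsf{M}$. Display~\eqref{eq:proof} needs neither intermediate result, and lets both $f$ and $g$ vanish. The gain over such adaptations is smaller than the gain over the original proof. All these arguments rest on the concavity of the logarithm, and \eqref{eq:proof} is the classical proof of Gibbs' inequality $KL\ge0$. We claim no new inequality. Our point is that Theorem~\ref{thm:main} is, as it stands, Gibbs' inequality for the pair $(\mathsf{P},\mathsf{Q})$.

\subsection{What Cannot Be Removed}

Conversely, Gibbs' inequality for two positive probability vectors $p$ and $q$ is a special case of Theorem~\ref{thm:main}, at any $\alpha$. Take $n=1$, $p_1^\circ=p$, and a model reduced to the single density proportional to $p\,(q/p)^{1/\alpha}$. Then $g=q/p$ and $\MI=0$, so that~\eqref{eq:main} reads $KL(p\|q)\ge0$. Any proof of the theorem thus proves this case of Gibbs' inequality. Beyond the usual proof of that inequality, ours contains only the definition of $g$ and the computation of its mean.

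\end{document}
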